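# Calibrated anomaly detection without convexity: polynomial sample complexity for regular log-Sobolev distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A calibrated anomaly detector reports the *density $p$-value* of an instance: the probability that a fresh draw has no greater density. We show that in large dimension $d$, this function can be learned to any fixed average error from polynomially many samples, with no parametric model and no convexity. We assume a log-Sobolev inequality and a regularity condition, both with fixed constants. Regularity holds when the score is Lipschitz. It also holds for any log-Sobolev distribution observed in Gaussian noise, outside a small set of noise variances.

The main step needs no regularity: *every* distribution with log-Sobolev constant one is within Wasserstein distance $\epsilon\sqrt d$ of a Lipschitz image of a Gaussian, with Lipschitz constant depending only on $\epsilon$. Finally, if local pseudorandom generators with linear stretch exist, then no polynomial-time detector has our guarantee.

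## 1 Calibrated anomaly detection in high dimensions

Given samples from a density $p$ on $\mathbb R^d$, calibrated anomaly detection asks how unusual the value $p(x)$ is among the values $p(\mathsf X)$ of nominal instances. Menon and Williamson [2018], building on Steinwart et al. [2005], approached this through losses whose minimisers model only the tail of $p$. They were motivated by the hardness of full density estimation, and left informal the claim that their target is easier (their §4.2 and footnote 4).

This paper asks for which distributions the calibrated score can be learned without the curse of dimensionality. A useful answer should cover data with many modes, or data near a curved surface. We show that isoperimetry, in the form of a log-Sobolev inequality, gives such an answer. We make three contributions.

(**C1**) For regular log-Sobolev distributions, a generative model that is accurate *per coordinate* yields accurate $p$-values after smoothing. Its raw likelihood may rank instances backwards (§3).

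(**C2**) Every log-Sobolev distribution, regular or not, is close per coordinate to a Lipschitz image of a Gaussian (§4). Hence, such a model can be learned to fixed accuracy from $d^{O(1)}$ samples (§5).

(**C3**) Under a cryptographic assumption, some regular log-Sobolev distributions have $p$-values that no polynomial-size circuit approximates. Unconditionally, some have log-densities that no polynomial of degree $cd$ approximates (§6).

Together, **C1** and **C2** give our main result, Theorem 3. Table 1 compares it with earlier guarantees.

| Approach | What controls complexity | Guarantee |
|---|---|---|
| Minimum volume sets [Scott and Nowak, 2006] | A chosen class of sets | Relative to that class |
| Neighbour graphs [Zhao and Saligrama, 2009] | Smoothness | Consistency for fixed $d$ |
| Capped proper losses [Menon and Williamson, 2018] | Not considered | Population minimiser |
| This paper | Log-Sobolev constant, regularity | Fixed error from $d^{O(1)}$ samples |

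Table 1: Guarantees for density-based anomaly detection. Our exponent depends on the error and on the two constants.

Lipschitz images of Gaussians satisfy log-Sobolev inequalities. Constructions of such maps use convexity or related structure [Caffarelli, 2000, Mikulincer and Shenfeld, 2024], and **C2** is an approximate converse that assumes neither. Its starting point is that Langevin dynamics mixes quickly under a log-Sobolev inequality and a Lipschitz score [Vempala and Wibisono, 2019]. The difficulty is to remove the second assumption.

The closest learning results that we know rest on polynomial approximation under the data distribution. Bizeul and Klartag [2025] learn Lipschitz functions from polynomially many samples when this approximation holds at the Gaussian rate. Bizeul [2027] proves that rate for strongly log-concave measures. The preprint [arXiv:2612.27425] obtains sample complexity $d^{\Theta(\sqrt d)}$ in total variation, along with Wasserstein bounds, on a class where polynomial regression succeeds. By **C3**, low-degree approximation under the data distribution fails on our class.

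## 2 Background and main result

Throughout, $\mathsf X\sim P$, and $\mathsf Z$ is an independent standard Gaussian vector. We write $P_s$ for the law of $\mathsf X+\sqrt s\,\mathsf Z$. Densities are written $p=e^{-V}$ and $p_s=e^{-V_s}$. The differential entropy is $H$, the Fisher information is $J(P)\doteq\mathbb E|\nabla V(\mathsf X)|^2$, and the quadratic Wasserstein distance is $W_2$. Unless stated otherwise, $C$ and $c$ are positive universal constants that may change between lines.

**Calibrated anomaly detection.** Let $f\colon\mathbb R^d\to\mathbb R$ be a scorer, with larger values meaning more anomalous. Its $p$-value is
$$\eta_f(x)\doteq\mathbb P(f(\mathsf X)\ge f(x)).$$
Our target is $\eta\doteq\eta_V$. This solves the problem of Menon and Williamson [2018, Equation 2] at all quantile levels at once.

**Log-Sobolev distributions.** We say $P$ satisfies $\mathrm{LSI}(\Lambda)$ if $\mathrm{Ent}_P(g^2)\le2\Lambda\,\mathbb E|\nabla g(\mathsf X)|^2$ for all locally Lipschitz $g$. Let $\mathcal L_d$ be the distributions on $\mathbb R^d$ satisfying $\mathrm{LSI}(1)$. They need not have densities.

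**Regularity.** Tiny ripples in a density can change its $p$-values without being visible in a sample, so some smoothness is needed. For $K\ge1$, call $P$ *$K$-regular* if $V\in C^2(\mathbb R^d)$ and
$$\nabla^2V\preceq KI,\qquad J(P)\le J(P_s)+K^2sd\quad\text{for all }s>0.\tag{1}$$
No lower bound on the Hessian is imposed. Let $\mathcal L_d(K)$ be the $K$-regular members of $\mathcal L_d$. A $K$-regular distribution satisfying $\mathrm{LSI}(\Lambda)$, with $\Lambda\ge1$, lies in $\mathcal L_d(\Lambda K)$ after rescaling. Rescaling preserves $p$-values.

**Lemma 1:** *(a) If $-KI\preceq\nabla^2V\preceq KI$, then $P$ is $K$-regular. (b) For any $P$ with finite second moment, $P_s$ is $K$-regular for all $s>0$ outside a set of Lebesgue measure at most $2/K$.*

---

**Example 2:** Let $F\colon\mathbb R^D\to\mathbb R^d$ be any $L$-Lipschitz map, with $D$ arbitrary, and let $\mathsf G$ be standard Gaussian. The generative model $F(\mathsf G)+\sqrt s\,\mathsf Z$ satisfies $\mathrm{LSI}(L^2+s)$, and Lemma 1(b) applies to it. Such a model may have exponentially many modes.

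---

**Theorem 3:** *Pick any $K\ge1$, $\epsilon\in(0,1)$ and $d\ge CK/\epsilon$. There is an estimator $\hat\eta$ that uses at most $d^{\,a}$ samples, where $a=\exp(C(K/\epsilon)^C)$, such that for every $P\in\mathcal L_d(K)$ and a fresh $\mathsf X\sim P$,*
$$\mathbb E\,|\hat\eta(\mathsf X)-\eta(\mathsf X)|\le\epsilon.$$
*For each $q\in(0,1)$, the alarms $[\![\hat\eta(\mathsf X)\le q]\!]$ and $[\![\eta(\mathsf X)\le q]\!]$ differ with probability at most $4\sqrt\epsilon$. Further, $\mathbb P(\hat\eta(\mathsf X)\le q)\le q$ for every $P$, whether or not it lies in $\mathcal L_d(K)$.*

The next three sections build the estimator. All proofs are in Appendix A.

## 3 From generative models to $p$-values

Generative models are commonly judged in bits per dimension. Suppose a model $Q$ is nearly optimal in this sense, so that $\mathrm{KL}(P\|Q)=o(d)$. Its likelihood need not be a good anomaly score, because the ranking of instances is decided by fluctuations of $V$ of order $\sqrt d$.

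---

**Example 4:** Let $P$ be standard Gaussian, and let $g(x)$ be $(|x|^2-d)/2$ clipped to $[-R\sqrt d,R\sqrt d]$. Let $Q$ have density proportional to $p\,e^{2g}$. Then $\mathrm{KL}(P\|Q)\le4R\sqrt d$. Yet $Q$ *reverses* the density ordering on the unclipped region, which has probability $1-O(R^{-2})$. See Nalisnick et al. [2019] for failures of likelihood scores in practice.

---

Smoothing repairs this. Let $e^{-V_s^Q}$ be the density of $Q_s$. For $\sigma>0$, define the scorer
$$f_{Q,\sigma}(x)\doteq\frac1\sigma\int_\sigma^{2\sigma}\mathbb E\,V^Q_s(x+\sqrt s\,\mathsf Z)\,\mathrm ds.\tag{2}$$

**Proposition 5:** *Pick any $P\in\mathcal L_d(K)$, any $Q$ with finite second moment, and $\sigma>0$. For $f=f_{Q,\sigma}$,*
$$\mathbb E\,|\eta_f(\mathsf X)-\eta(\mathsf X)|\le C\left(K^4\sigma+\frac{K^2}{\sigma d}\min\left\{\mathrm{KL}(P\|Q),\frac{W_2^2(P,Q)}{2\sigma}\right\}\right)^{1/3}+\frac{CK}d.$$

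De Bruijn's identity turns a bound on relative entropy into a bound on the error in the *gradient* of the log-density. The Poincaré inequality then controls $V-f$ up to an additive constant, which $p$-values ignore. Related uses of these tools appear in Koehler et al. [2023] and Chewi et al. [2025].

It thus suffices to learn $P$ to Wasserstein accuracy $\epsilon\sqrt d$.

## 4 Log-Sobolev distributions are nearly Lipschitz generated

The following needs no smoothness, convexity or density.

**Theorem 6:** *Pick any $\epsilon\in(0,1)$, and let $L\doteq\exp(C\epsilon^{-28})$. For every $d$ and $P\in\mathcal L_d$, there are $D\le Ld$ and an $L$-Lipschitz map $F\colon\mathbb R^D\to\mathbb R^d$ such that, for standard Gaussian $\mathsf G$,*
$$W_2\big(P,\mathrm{Law}(F(\mathsf G))\big)\le\epsilon\sqrt d.$$

If $\nabla V$ were Lipschitz, Langevin dynamics run for a bounded time would be a Lipschitz function of its driving noise. Adding Gaussian noise to $P$ does not achieve this. It bounds the Hessian only from above, and $V_s$ may keep sharp ridges at which nearby trajectories separate. Rounding off these ridges, in turn, need not preserve the log-Sobolev inequality.

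We round them off in a way that controls a single number instead, the Fisher information. The operation is the sup-convolution of Lasry and Lions [1986].

**Lemma 7:** *Suppose $V\in C^2(\mathbb R^d)$, $\nabla^2V\preceq KI$ and $J(P)<\infty$. For any $0<\tau\le1/(2K)$, there is a distribution $\tilde P$ with density $e^{-\tilde V}$, where $\tilde V$ is smooth and $\nabla\tilde V$ is $(1/\tau)$-Lipschitz, such that*
$$\mathrm{KL}(\tilde P\|P)\le2\tau J(P),\qquad J(\tilde P)\le(1+7K\tau)J(P).$$

To see why this suffices, run the stationary Langevin diffusion of $\tilde P$. At a suitable bounded time, conditioning on the starting point barely raises the Fisher information. This requires no mixing assumption on $\tilde P$. The lemma lets us transfer this statement to a slightly noisy version of $P$. There, the log-Sobolev inequality says that conditioning which barely raises the Fisher information barely changes the distribution. So, a single starting point generates approximately all of $P$.

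## 5 Learning by loss minimisation

Theorem 6 lets us approximate by polynomials in the *latent* space, where the measure is Gaussian. Counting Hermite coefficients, as in Bizeul and Klartag [2025], bounds the metric entropy.

**Proposition 8:** *Pick any $\epsilon\in(0,1)$ and $d\ge2$. The class $\{P\in\mathcal L_d:|\mathbb E\mathsf X|^2\le d\}$ contains an $\epsilon\sqrt d$-net $\mathcal N_\epsilon$ for $W_2$ with $\log|\mathcal N_\epsilon|\le d^{\,\exp(C\epsilon^{-28})}$.*

We centre the data, add noise of variance $\sigma$, and minimise the empirical log loss over the smoothed members of such a net.

**Theorem 9:** *Pick any $\epsilon\in(0,1)$ and $d\ge2$. There is an estimator $\hat Q\in\mathcal L_d$ that uses at most $d^{\,\exp(C\epsilon^{-C})}$ samples such that, for every $P\in\mathcal L_d$,*
$$\mathbb P\big(W_2(P,\hat Q)\le\epsilon\sqrt d\big)\ge1-\epsilon.$$

The estimator of Theorem 3 sets $f=f_{\hat Q,\sigma}$, for a suitable $\sigma$. It calibrates $f$ on $n$ further samples through the conformal $p$-value [Vovk et al., 2005]
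$$\hat\eta(x)\doteq\frac{1+\sum_{i=1}^n[\![f(\mathsf X_i)\ge f(x)]\!]}{n+1}.\tag{3}$$

## 6 A barrier to tractable optimisation

Searching the net takes exponential time. We now show that no other method runs in polynomial time, given the following.

**Assumption G.** There are constants $\ell$ and $\gamma>0$, and for infinitely many $d$ a map $G\colon\{\pm1\}^n\to\{\pm1\}^d$ with $n\le(1-\gamma)d$, such that:

- each output reads at most $\ell$ inputs, and each input is read by at most $\ell$ outputs;
- polynomial-size circuits have negligible advantage in distinguishing $G(\text{uniform})$ from uniform.

Candidates come from Goldreich's [2000] construction and from sparse noisy parities; see Applebaum et al. [2008, 2009]. Chen et al. [2022] used local generators to show limits of generative adversarial networks. Below, circuits read real inputs to polynomially many bits.

**Theorem 10:** *(a) Under Assumption G, there are constants $K,\epsilon_0>0$ and, for infinitely many $d$, distributions $P\in\mathcal L_d(K)$ for which no polynomial-size family of circuits $\hat\eta$ has $\mathbb E|\hat\eta(\mathsf X)-\eta(\mathsf X)|\le\epsilon_0$.*

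*(b) Unconditionally, there is a constant $K$ such that for all large even $d$, some $P\in\mathcal L_d(K)$ has $\mathbb E(V(\mathsf X)-g(\mathsf X))^2\ge cd$ for every polynomial $g$ of degree at most $cd$.*

The circuits in (a) may depend arbitrarily on $P$. Thus, no choice of loss or training procedure helps, so long as the final scorer can be evaluated efficiently. For scale in (b), note that $\mathrm{Var}\,V(\mathsf X)\le Kd$ on $\mathcal L_d(K)$.

## 7 Concluding remarks

For regular log-Sobolev distributions in high dimension, calibrated anomaly detection at fixed accuracy needs only polynomially many samples. Under Assumption G, it needs super-polynomial time.

There are two main limitations. First, our exponent is very large, and we do not claim that its dependence on $\epsilon$ is optimal. Second, the error is additive and averaged over $P$. It does not control $\hat\eta$ at a given point, or its relative error at very small $p$-values.

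Two questions remain open here: whether a Poincaré inequality suffices in Theorem 9, and whether Theorem 10(a) holds for densities with a globally Lipschitz score.

## References

- B. Applebaum, Y. Ishai and E. Kushilevitz. On pseudorandom generators with linear stretch in NC⁰. *Computational Complexity*, 2008.
- B. Applebaum, Y. Ishai and E. Kushilevitz. Cryptography with constant input locality. *J. Cryptology*, 2009.
- D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- A. Barron and T. Cover. Minimum complexity density estimation. *IEEE Trans. Inf. Theory*, 1991.
- P. Bizeul. Gaussian-rate polynomial approximation for strongly log-concave measures. arXiv:2612.44755, 2027.
- P. Bizeul and B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355, 2025.
- L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.
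- S. Chen, J. Li, Y. Li and R. Meka. Minimax optimality (probably) doesn't imply distribution learning for GANs. *ICLR*, 2022.
- S. Chewi, A. Kalavasis, A. Mehrotra and O. Montasser. DDPM score matching and distribution learning. arXiv:2504.05161, 2025.
- R. Gallager. *Low-Density Parity-Check Codes*. MIT Press, 1963.
- O. Goldreich. Candidate one-way functions based on expander graphs. ECCC, 2000.
- F. Koehler, A. Heckett and A. Risteski. Statistical efficiency of score matching: the view from isoperimetry. *ICLR*, 2023.
- J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 1986.
- *Learning a distribution can be exponentially easier than learning its score*. Preprint, arXiv:2612.27425, 2026.
- A. K. Menon and R. C. Williamson. A loss framework for calibrated anomaly detection. *NeurIPS*, 2018.
- D. Mikulincer and Y. Shenfeld. The Brownian transport map. *Probab. Theory Relat. Fields*, 2024.
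- E. Nalisnick, A. Matsukawa, Y. W. Teh, D. Görür and B. Lakshminarayanan. Do deep generative models know what they don't know? *ICLR*, 2019.
- F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2000.
- Y. Polyanskiy and Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inf. Theory*, 2016.
- C. Scott and R. Nowak. Learning minimum volume sets. *JMLR*, 2006.
- I. Steinwart, D. Hush and C. Scovel. A classification framework for anomaly detection. *JMLR*, 2005.
- S. Vempala and A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. *NeurIPS*, 2019.
- V. Vovk, A. Gammerman and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.
- M. Zhao and V. Saligrama. Anomaly detection with score functions based on nearest neighbor graphs. *NeurIPS*, 2009.

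## A Proofs

### A.1 Helper results

Write $J(R\|P)\doteq\mathbb E_R|\nabla\log(\mathrm dR/\mathrm dP)|^2$. We use the following standard facts; see Bakry et al. [2014] for background.

**(F1)** $\mathrm{LSI}(\Lambda)$ implies that all moments are finite, that $\mathrm{Var}\,g\le\Lambda\mathbb E|\nabla g|^2$, and that $P_s$ satisfies $\mathrm{LSI}(\Lambda+s)$. If $P$ also has a smooth positive density, then [Otto and Villani, 2000]
$$W_2^2(R,P)\le2\Lambda\,\mathrm{KL}(R\|P)\le\Lambda^2J(R\|P).$$

**(F2)** Let $P$ have finite second moment. Then $\nabla^2V_s\preceq I/s$, and $J(P_s)\le\min\{J(P),d/s\}$. The map $s\mapsto J(P_s)$ is continuous and non-increasing on $(0,\infty)$, and $\frac{\mathrm d}{\mathrm ds}H(P_s)=\frac12J(P_s)$.

**(F3)** For $s>0$, the potential $V_s$ and its derivatives grow at most polynomially. If $P$ has all moments and $Q$ has finite second moment, then
$$\frac{\mathrm d}{\mathrm ds}J(P_s)=-\mathbb E_{P_s}\|\nabla^2V_s\|_F^2,\qquad\frac{\mathrm d}{\mathrm ds}\mathrm{KL}(P_s\|Q_s)=-\tfrac12J(P_s\|Q_s).$$
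Data processing and joint convexity give $\mathrm{KL}(P_s\|Q_s)\le\min\{\mathrm{KL}(P\|Q),W_2^2(P,Q)/(2s)\}$.

**(F4)** Let $J(\mathsf Y\mid\mathsf U)$ be the average Fisher information of the conditional laws of $\mathsf Y$. The marginal score is the conditional mean of the conditional score, so
$$J(\mathsf Y\mid\mathsf U)=J(\mathsf Y)+\mathbb E\,J\big(\mathrm{Law}(\mathsf Y\mid\mathsf U)\,\|\,\mathrm{Law}(\mathsf Y)\big).$$

The first lemma is a version of the Wasserstein continuity of entropy [Polyanskiy and Wu, 2016].

**Lemma 11:** *Let $\mathsf Y,\mathsf Y'$ have finite second moments and $\mathbb E|\mathsf Y-\mathsf Y'|^2\le\delta^2d$. Let $\mathsf Z$ be independent of $(\mathsf U,\mathsf Y,\mathsf Y')$. For $r\ge\delta^2$,*
$$|H(\mathsf Y+\sqrt r\,\mathsf Z\mid\mathsf U)-H(\mathsf Y'+\sqrt r\,\mathsf Z\mid\mathsf U)|\le2\delta d/\sqrt r.$$

*Proof of Lemma 11.* Let $e^{-\phi_u}$ be the density of $\mathsf Y+\sqrt r\,\mathsf Z$ given $\mathsf U=u$. Entropy is at most cross-entropy, and $\nabla^2\phi_u\preceq I/r$. Hence
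$$\begin{aligned}H(\mathsf Y'+\sqrt r\,\mathsf Z\mid\mathsf U)&\le\mathbb E\,\phi_{\mathsf U}(\mathsf Y'+\sqrt r\,\mathsf Z)\\&\le H(\mathsf Y+\sqrt r\,\mathsf Z\mid\mathsf U)+\mathbb E\langle\nabla\phi_{\mathsf U}(\mathsf Y+\sqrt r\,\mathsf Z),\mathsf Y'-\mathsf Y\rangle+\frac{\delta^2d}{2r}.\end{aligned}$$
By (F2) and Cauchy–Schwarz, the middle term is at most $\delta d/\sqrt r$. So is the last term. Now exchange $\mathsf Y$ and $\mathsf Y'$. $\square$

**Lemma 12:** *If $P\in\mathcal L_d(K)$, then $J(P)\le Kd$. Further, for all $t\in\mathbb R$ and $r>0$,*
$$\mathbb P(|V(\mathsf X)-t|<r\sqrt d)\le23Kr+18K/d.$$

*Proof of Lemma 12.* For each $z$, the function $x\mapsto p(x-z)e^{K|x|^2/2}$ is log-convex. Mixtures of log-convex functions are log-convex, so $\nabla^2V_s\preceq KI$. Hence $J(P_s)=\mathbb E_{P_s}\Delta V_s\le Kd$, and letting $s\to0$ in (1) gives $J(P)\le Kd$.

By (1) and (F3), there are arbitrarily small $s\in(0,1]$ with $\mathbb E_{P_s}\|\nabla^2V_s\|_F^2\le K^2d$. Fix one. Translate so that $\mathbb E\mathsf X=0$, and let $\mathsf Y=\mathsf X+\sqrt s\,\mathsf Z$.

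For a vector field $w$, put $\mathcal Dw\doteq\langle w,\nabla V_s\rangle-\operatorname{div}w$. Integration by parts under $P_s$ gives
$$\mathbb E[g\,\mathcal Dw]=\mathbb E\langle\nabla g,w\rangle,\qquad\mathbb E(\mathcal Dw)^2=\mathbb E\operatorname{tr}((\nabla w)^2)+\mathbb E\langle w,\nabla^2V_s\,w\rangle.\tag{4}$$
The polynomial growth in (F3) justifies both uses below.

First take $w(y)=y$. Since $\mathbb E|\mathsf Y|^2\le2d$, we get
$$\mathbb E(\langle\mathsf Y,\nabla V_s(\mathsf Y)\rangle-d)^2\le3Kd.$$
So $\langle\mathsf Y,\nabla V_s(\mathsf Y)\rangle\ge d/2$, except with probability $12K/d$. Also $\mathrm{Var}|\mathsf Y|\le2$, so $|\mathsf Y|\le2\sqrt d$, except with probability $6/d$. Thus $|\nabla V_s(\mathsf Y)|^2\ge d/16$, except with probability $18K/d$.

Next take $w=\nabla V_s$, for which $\mathbb E(\mathcal Dw)^2\le2K^2d$. Let $g$ be $V_s-t$ clipped to $[-r\sqrt d,r\sqrt d]$. By (4),
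$$\mathbb E\Big[|\nabla V_s(\mathsf Y)|^2\,[\![|V_s(\mathsf Y)-t|<r\sqrt d]\!]\Big]\le\sqrt2\,Krd.$$
These two bounds give the claim for $V_s(\mathsf Y)$.

Since $p$ is continuous and positive, $V_s\to V$ locally uniformly as $s\to0$. Hence $V_s(\mathsf Y)\to V(\mathsf X)$ almost surely, and the bound on open intervals passes to the limit. $\square$

### A.2 Results in the body

We use repeatedly that if $J(P)<\infty$ and $\mathsf Y=\mathsf X+\sqrt s\,\mathsf Z$, then $\nabla V_s(\mathsf Y)=\mathbb E[\nabla V(\mathsf X)\mid\mathsf Y]$. Consequently, for any vector field $w$,
$$\mathbb E|\nabla V(\mathsf X)-w(\mathsf Y)|^2=J(P)-J(P_s)+\mathbb E|\nabla V_s(\mathsf Y)-w(\mathsf Y)|^2.\tag{5}$$

*Proof of Lemma 1.* (a) Integration by parts with a cutoff gives $J(P)\le Kd$. Take $w=\nabla V$ in (5). The left side is then at most $K^2sd$.

(b) For $s\ge1/K$, the Hessian bound holds by (F2). On $[1/K,\infty)$, the function $j(s)=J(P_s)$ is continuous and non-increasing, with total variation at most $Kd$. By Riesz's rising sun lemma, the set of $s$ for which $j(s)-j(s+t)>K^2dt$ for some $t>0$ has measure at most $Kd/(K^2d)=1/K$. Adding the interval $(0,1/K)$ gives the claim. $\square$

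*Proof of Proposition 5.* Let $e\doteq V-f$. Apply the Poincaré inequality, Jensen's inequality, and then (5) with $w=\nabla V_s^Q$. With (1) and (F3), this gives
$$\mathrm{Var}\,e(\mathsf X)\le\frac1\sigma\int_\sigma^{2\sigma}\big[J(P)-J(P_s)+J(P_s\|Q_s)\big]\,\mathrm ds\le2K^2\sigma d+\frac2\sigma\mathrm{KL}(P_\sigma\|Q_\sigma).$$
Call the right side $\rho^2d$.

Let $\mathsf X'$ be an independent copy of $\mathsf X$. The indicators $[\![f(\mathsf X')\ge f(\mathsf X)]\!]$ and $[\![V(\mathsf X')\ge V(\mathsf X)]\!]$ can differ only if $|V(\mathsf X')-V(\mathsf X)|\le|e(\mathsf X')-e(\mathsf X)|$. By Lemma 12 and Chebyshev's inequality, for any $r>0$,
$$\mathbb E|\eta_f(\mathsf X)-\eta(\mathsf X)|\le23Kr+18K/d+2\rho^2/r^2.$$
Take $r=(\rho^2/K)^{1/3}$, and bound the divergence by (F3). $\square$

*Proof of Lemma 7.* Define
$$V^\tau(y)\doteq\max_z\left[V(z)-\frac{|z-y|^2}{2\tau}\right].$$
The objective is strongly concave in $z$, so it has a unique maximiser.

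The function $V^\tau(y)+|y|^2/(2\tau)$ is convex, being a supremum of affine functions. The function $V(z)-(|z-y|^2+|y|^2)/(2\tau)$ is jointly concave in $(y,z)$, because $K\le1/(2\tau)$. Hence $V^\tau(y)-|y|^2/(2\tau)$ is concave. It follows that $\nabla V^\tau$ exists and is $(1/\tau)$-Lipschitz. At the maximiser $z$, we have $\nabla V^\tau(y)=(z-y)/\tau=\nabla V(z)$.

Use the bound $\nabla^2V\preceq KI$ to expand $V$ first around the maximiser, and then around $y$. For $\psi\doteq V^\tau-V$, these expansions give respectively
$$\frac{\tau(1-K\tau)}2|\nabla V^\tau(y)|^2\le\psi(y)\le\frac{\tau}{2(1-K\tau)}|\nabla V(y)|^2.\tag{6}$$
In particular $\psi\ge0$, so we may let $\tilde P$ have density proportional to $e^{-V^\tau}=e^{-\psi}p$. By Jensen's inequality and (6),
$$\mathrm{KL}(\tilde P\|P)+\mathbb E_{\tilde P}\psi=-\log\mathbb E_Pe^{-\psi}\le\mathbb E_P\psi\le\frac{\tau J(P)}{2(1-K\tau)}.$$
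Both terms on the left are non-negative. Thus $\mathrm{KL}(\tilde P\|P)\le\tau J(P)$. The lower bound in (6) gives
$$J(\tilde P)\le(1-K\tau)^{-2}J(P)\le(1+6K\tau)J(P).$$

Finally, convolve $V^\tau$ with a smooth symmetric bump of vanishing radius. This keeps the Lipschitz constant of the gradient. It changes the potential and its gradient by amounts tending to zero uniformly, which the slack in the stated constants absorbs. $\square$

*Proof of Theorem 6.* It suffices to take $\epsilon\le1/2$ and obtain distance $C\epsilon\sqrt d$. Translate so that $P$ has mean zero.

*Step 1: choose a noise level.* Divide $[\epsilon^2,2\epsilon^2]$ into $\lceil\epsilon^{-4}\rceil$ intervals of length $2h$, so that $\epsilon^6/4\le h\le\epsilon^6$. By (F2), $J(P_s)$ falls by at most $d/\epsilon^2$ over the whole range. So one of the intervals, $[s,s+2h]$, has
$$J(P_s)\le J(P_{s+2h})+\epsilon^2d.\tag{7}$$
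Both $P_s$ and $P_{s+2h}$ satisfy $\mathrm{LSI}(2)$.

*Step 2: round off the ridges.* Apply Lemma 7 to $P_s$, with $K=\epsilon^{-2}$ and $\tau=\epsilon^{24}$. Using $J(P_s)\le d/\epsilon^2$ and (F1), we obtain
$$J(\tilde P)\le J(P_s)+\epsilon^2d,\qquad W_2(\tilde P,P_s)\le\delta\sqrt d,\quad\text{where }\delta\doteq3\epsilon^{11}.\tag{8}$$
Since $P_s$ has second moment at most $3d/2$, the second moment of $\tilde P$ is at most $2d$. Hence $H(\tilde P)\le\frac d2\log(4\pi e)$.

*Step 3: run the stationary diffusion.* Let
$$\mathrm d\mathsf X_t=-\nabla\tilde V(\mathsf X_t)\,\mathrm dt+\sqrt2\,\mathrm d\mathsf B_t,\qquad\mathsf U\doteq\mathsf X_0\sim\tilde P.$$
Then $\mathsf X_t\sim\tilde P$ for all $t$. Write $R_t^u$ for the law of $\mathsf X_t$ given $\mathsf U=u$. Girsanov's theorem and stationarity give
$$\mathbb E\,\mathrm{KL}\big(R_1^{\mathsf U}\,\|\,\mathcal N(\mathsf U,2I)\big)\le\tfrac14J(\tilde P).$$
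Expanding the left side and dropping a non-negative quadratic term, $H(\mathsf X_1\mid\mathsf U)\ge\frac d2\log(4\pi)-\frac14J(\tilde P)$. Therefore
$$\mathbb E\,\mathrm{KL}(R_1^{\mathsf U}\|\tilde P)=H(\tilde P)-H(\mathsf X_1\mid\mathsf U)\le\tfrac d2+\tfrac14J(\tilde P)\le d/\epsilon^2.$$

Entropy dissipation along the diffusion gives $\int_1^\infty J(R_t^u\|\tilde P)\,\mathrm dt\le\mathrm{KL}(R_1^u\|\tilde P)$. So some $t\in[1,1+\epsilon^{-4}]$ has $\mathbb E J(R_t^{\mathsf U}\|\tilde P)\le\epsilon^2d$. Fix this $t$. By (F4) and (8),
$$J(\mathsf X_t\mid\mathsf U)\le J(P_s)+2\epsilon^2d.\tag{9}$$

*Step 4: transfer to $P$.* By (8), we may adjoin $\mathsf Y\sim P_s$ to the pair $(\mathsf U,\mathsf X_t)$ so that $\mathbb E|\mathsf Y-\mathsf X_t|^2\le\delta^2d$. Applying (F2) conditionally on $\mathsf U$, and then (9),
$$H(\mathsf X_t+\sqrt{2h}\,\mathsf Z\mid\mathsf U)-H(\mathsf X_t+\sqrt h\,\mathsf Z\mid\mathsf U)\le\frac h2\big(J(P_s)+2\epsilon^2d\big).$$

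Since $\delta^2\le h$, Lemma 11 lets us replace $\mathsf X_t$ by $\mathsf Y$ on the left, at a cost of at most $4\delta d/\sqrt h\le C\epsilon^2hd$. Let $\mathsf Y'\doteq\mathsf Y+\sqrt{2h}\,\mathsf Z$, which has law $P_{s+2h}$. By (F2), the new left side is at least $\frac h2J(\mathsf Y'\mid\mathsf U)$. Together with (7), this gives
$$J(\mathsf Y'\mid\mathsf U)\le J(P_{s+2h})+C\epsilon^2d.$$
By (F4), and then (F1) applied to $P_{s+2h}$,
$$\mathbb E\,W_2^2\big(\mathrm{Law}(\mathsf Y'\mid\mathsf U),P_{s+2h}\big)\le C\epsilon^2d.$$

Also $\mathbb E|\mathsf Y'-\mathsf X_t|^2\le(\delta^2+2h)d$ and $W_2^2(P_{s+2h},P)\le2\epsilon^2d$. The triangle inequality gives $\mathbb E\,W_2^2(R_t^{\mathsf U},P)\le C\epsilon^2d$. Fix a point $u$ with $W_2(R_t^u,P)\le C\epsilon\sqrt d$.

*Step 5: discretise the noise.* For a continuous path $w$ with $w_0=0$, let $\Phi(w)$ be the value at time $t$ of the solution to
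$$x_r=u-\int_0^r\nabla\tilde V(x_v)\,\mathrm dv+\sqrt2\,w_r.$$
Then $\Phi(\mathsf B)\sim R_t^u$. Grönwall's inequality gives
$$|\Phi(w)-\Phi(w')|\le\sqrt2\,|w_t-w_t'|+\frac{\sqrt2\,e^{t/\tau}}\tau\int_0^t|w_r-w'_r|\,\mathrm dr.\tag{10}$$

Let $\mathsf B'$ interpolate $\mathsf B$ linearly on $m$ equal subintervals of $[0,t]$. It is a linear function of the normalised increments, which form a standard Gaussian $\mathsf G\in\mathbb R^{md}$. Each $\mathsf B'_r$ is $\sqrt t$-Lipschitz in $\mathsf G$, and $\mathbb E|\mathsf B_r-\mathsf B'_r|^2\le td/m$.

Put $F(\mathsf G)\doteq\Phi(\mathsf B')$ and $L_0\doteq\sqrt{2t}\,(1+te^{t/\tau}/\tau)$. By (10), $F$ is $L_0$-Lipschitz, and $\mathbb E|F(\mathsf G)-\Phi(\mathsf B)|^2\le L_0^2d/m$. Take $m=\lceil L_0^2/\epsilon^2\rceil$. Since $t/\tau\le2\epsilon^{-28}$, both $L_0$ and $m$ are at most $\exp(C\epsilon^{-28})$. $\square$

*Proof of Proposition 8.* Take $F$ from Theorem 6, padding the latent dimension to $D=\lfloor Ld\rfloor$. Since $\mathbb E|\mathsf X|^2\le2d$, the Gaussian $L^2$ norm of $F$ is at most $3\sqrt d$.

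Each coordinate $F_i$ has $\mathbb E|\nabla F_i|^2\le L^2$. Truncating its Hermite expansion at degree $k$ thus incurs squared error at most $L^2/k$. For $k=\lceil L^2/\epsilon^2\rceil$, the truncation of $F$ is within $\epsilon\sqrt d$ of $F$.

These truncations lie in the ball of radius $3\sqrt d$ of a fixed Euclidean space, whose dimension is at most $d(D+1)^k$. This ball has an $\epsilon\sqrt d$-net of log-cardinality at most $d(D+1)^k\log(7/\epsilon)$.

The $L^2$ distance between two maps bounds the $W_2$ distance between the laws they generate. So the class is covered by that many $W_2$ balls of radius $3\epsilon\sqrt d$. Pick one member of the class from each ball that meets it, and replace $\epsilon$ by $\epsilon/6$. $\square$

*Proof of Theorem 9.* Subtract the mean of $\lceil2/\epsilon\rceil$ separate samples, and add it back at the end. With probability at least $1-\epsilon/2$, the shifted distribution has $|\mathbb E\mathsf X|^2\le d$. We condition on this event.

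Let $\sigma=c\epsilon^3$, and write $\mathcal N_\sigma=\{Q^1,\dots,Q^M\}$. Form $N$ samples $\mathsf Y_i\sim P_\sigma$ by adding noise. Let $r_j$ be the density of $Q^j_\sigma$. Let $\hat\jmath$ minimise $-\sum_i\log r_j(\mathsf Y_i)$, and set $\hat Q=Q^{\hat\jmath}$.

We follow the argument of Barron and Cover [1991]. Put $b_j\doteq-\log\int\sqrt{p_\sigma r_j}$. For each $j$, the variable $e^{Nb_j}\prod_i\sqrt{r_j(\mathsf Y_i)/p_\sigma(\mathsf Y_i)}$ has mean one. The variable with index $\hat\jmath$ therefore has mean at most $M$. By Jensen's inequality, the choice of $\hat\jmath$, and (F3),
$$\mathbb E\,b_{\hat\jmath}\le\frac{\log M}N+\frac12\min_j\mathrm{KL}(P_\sigma\|Q_\sigma^j)\le\frac{\log M}N+\frac{\sigma d}4.$$

Let $R$ have density proportional to $\sqrt{p_\sigma r_j}$. Then $\mathrm{KL}(R\|P_\sigma)+\mathrm{KL}(R\|Q_\sigma^j)=2b_j$. Both $P_\sigma$ and $Q_\sigma^j$ satisfy $\mathrm{LSI}(2)$, so (F1) and the triangle inequality give $W_2^2(P_\sigma,Q_\sigma^j)\le16b_j$. Removing the noise adds at most $2\sqrt{\sigma d}$ to the distance.

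For $N\ge\sigma^{-1}\log M$, we get $\mathbb E\,W_2^2(P,\hat Q)\le C\sigma d$. For small enough $c$, Markov's inequality and Proposition 8 finish the proof. $\square$

*Proof of Theorem 3.* Let $\sigma=c\epsilon^3/K^4$. Apply Theorem 9 with accuracy $\sigma^{3/2}$, and let $f=f_{\hat Q,\sigma}$. Except with probability $\sigma^{3/2}\le\epsilon/4$ over the training sample, Proposition 5 gives
$$\mathbb E\big[|\eta_f(\mathsf X)-\eta(\mathsf X)|\,\big|\,\hat Q\big]\le C(K^4\sigma)^{1/3}+CK/d\le\epsilon/2.$$
Here $c$ is small enough, and $d$ is as in the statement. For $n=\lceil C/\epsilon^2\rceil$, the estimate (3) is within $\epsilon/4$ of $\eta_f$ in expectation. This proves the first claim.

By Lemma 12, the atoms of $V(\mathsf X)$ have mass at most $18K/d\le\epsilon$. Hence $\mathbb P(|\eta(\mathsf X)-q|\le\sqrt\epsilon)\le2\sqrt\epsilon+\epsilon$. Markov's inequality gives $\mathbb P(|\hat\eta(\mathsf X)-\eta(\mathsf X)|>\sqrt\epsilon)\le\sqrt\epsilon$. This proves the second claim.

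The third holds because $f(\mathsf X_1),\dots,f(\mathsf X_n),f(\mathsf X)$ are exchangeable given $\hat Q$. $\square$

*Proof of Theorem 10.* Steps 1–3 use only the locality and stretch of $G$. Constants may depend on $\ell$ and $\gamma$, but not on $d$.

*Step 1: a continuous generator.* Fix small constants $s_0,\beta,\mu_0>0$, chosen below. For $\mu\in[\mu_0,1/2]$ and $u\in[0,1]$, define
$$(b_\mu(u),r_\mu(u))\doteq\begin{cases}(-1,(\mu-u)/\mu)&\text{if }u<\mu\\(+1,(u-\mu)/(1-\mu))&\text{else,}\end{cases}\qquad a_\mu(u)\doteq1\wedge\frac{r_\mu(u)}\beta.$$
For uniform $u$, the variable $r_\mu(u)$ is uniform and independent of the sign $b_\mu(u)$.

Draw independent uniforms $\mathsf u_1,\dots,\mathsf u_n,\mathsf v_1,\dots,\mathsf v_d$. Let $I_j$ be the set of inputs read by output $j$ of $G$. Define the seed, the flips and the amplitudes by
$$\xi_i=b_{1/2}(\mathsf u_i),\qquad\mathsf e_j=b_\mu(\mathsf v_j),\qquad\mathsf A_j=a_\mu(\mathsf v_j)\prod_{i\in I_j}a_{1/2}(\mathsf u_i).$$
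The vectors $\xi,\mathsf e,\mathsf A$ are independent, and only the law of $\mathsf e$ depends on $\mu$. For $s\in[s_0,2s_0]$, let $P^{\mu,s}$ be the law of
$$\mathsf X_j=G_j(\xi)\,\mathsf e_j\,\mathsf A_j+\sqrt s\,\mathsf Z_j,\qquad j=1,\dots,d.\tag{11}$$

The first term is continuous in $(\mathsf u,\mathsf v)$, because $\mathsf A_j$ vanishes wherever a sign that it multiplies can change. Its Jacobian has entries bounded by $1/(\beta\mu_0)$, with at most $\ell+1$ non-zero entries in each row and column. It is thus Lipschitz with a constant independent of $d$. Uniform variables are Lipschitz images of Gaussians, so $P^{\mu,s}$ satisfies $\mathrm{LSI}(\Lambda)$ for a constant $\Lambda\ge1$.

*Step 2: an entropy gap.* Let $E(\mu,s)\doteq H(P^{\mu,s})-H(\sqrt s\,\mathsf Z)$. This is the mutual information between $(\xi,\mathsf e,\mathsf A)$ and $\mathsf X$. Let $\iota(s)$ be the mutual information between a uniform sign and its observation in Gaussian noise of variance $s$. Note that $\mathbb P(\mathsf A_j\ne1)\le(\ell+1)\beta$.

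At $\mu=1/2$, the signs $G_j(\xi)\mathsf e_j$ are independent and uniform. Conditioning on $\mathsf A$ gives
$$E(1/2,s)\ge d\,(1-(\ell+1)\beta)\,\iota(2s_0).$$
At $\mu=\mu_0$, use the chain rule and the capacity bound for the Gaussian channel. With $h_2$ the binary entropy,
$$E(\mu_0,s)\le(1-\gamma)d\log2+d\,h_2(\mu_0)+\frac{d(\ell+1)\beta}{2s_0}.$$
Since $\iota(s)\to\log2$ as $s\to0$, we may choose $s_0$, and then $\beta$ and $\mu_0$, so that
$$E(1/2,s)-E(\mu_0,s)\ge c_1d\quad\text{for all }s\in[s_0,2s_0].\tag{12}$$

*Step 3: the log-density reveals the number of flips.* Let $\mathsf N$ count the $j$ with $\mathsf e_j=-1$. With $V$ the potential of $P^{\mu,s}$, put
$$\mathsf S\doteq\frac{\mathsf N-\mu d}{\sqrt{\mu(1-\mu)d}},\qquad\mathsf W\doteq\frac{V(\mathsf X)-\mathbb EV(\mathsf X)}{\sqrt d}.$$
By (F1) and (F2), $\mathbb E\mathsf W^2\le\Lambda/s_0$.

The density is a finite mixture over $\mathsf e$, and only the mixture weights depend on $\mu$. Differentiating its entropy gives
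$$\partial_\mu E(\mu,s)=\frac{d\,\mathbb E[\mathsf S\mathsf W]}{\sqrt{\mu(1-\mu)}}\le C_1d.$$
By (12), the set of $(\mu,s)$ with $\partial_\mu E\ge c_1d$ has area at least $c_1s_0/(2C_1)$. By Lemma 1(b), the set where $P^{\mu,s}$ is not $K_0$-regular has area at most $1/K_0$. For a large constant $K_0$, we may therefore fix $(\mu,s)$ such that $P^{\mu,s}$ is $K_0$-regular and
$$\mathbb E[\mathsf S\mathsf W]\ge c_2>0.\tag{13}$$
Up to rescaling, which affects neither claim, $P^{\mu,s}\in\mathcal L_d(\Lambda K_0)$.

Now replace $G(\xi)$ in (11) by an independent uniform string, and call the result $\mathsf X^0$. A uniform string multiplied coordinatewise by $\mathsf e$ is independent of $\mathsf e$. Hence $\mathsf X^0$ is independent of $\mathsf S$, and
$$\mathbb E[\mathsf S\,g(\mathsf X^0)]=0\quad\text{for every integrable }g.\tag{14}$$

*Step 4: proof of (a).* Since $\mathbb E\mathsf S=0$, we have $\mathbb E[\mathsf S\mathsf W]=\int_{\mathbb R}\mathbb E\big[\mathsf S\,[\![\mathsf W\ge t]\!]\big]\,\mathrm dt$. The fourth moment of $\mathsf S$ is bounded. By Hölder's and Chebyshev's inequalities, the integrand is at most $C|t|^{-3/2}$ in absolute value. By (13), it is thus at least a constant $c_3>0$ at some $t$.

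The density is real-analytic and non-constant, so $V(\mathsf X)$ has no atoms and $\eta(\mathsf X)$ is uniform. For $q=\mathbb P(\mathsf W\ge t)$, we obtain
$$\mathbb E\big[\mathsf S\,[\![\eta(\mathsf X)\le q]\!]\big]\ge c_3.$$

Suppose a circuit $\hat\eta$ has error at most $\epsilon_0$. Its alarm at level $q$ differs from that of $\eta$ with probability at most $3\sqrt{\epsilon_0}$. For a small constant $\epsilon_0$, Cauchy–Schwarz gives
$$\mathbb E\big[\mathsf S\,[\![\hat\eta(\mathsf X)\le q]\!]\big]\ge c_3/2.$$

This yields a distinguisher. Given a challenge string, draw $\mathsf e,\mathsf A,\mathsf Z$, and form (11) with the challenge in place of $G(\xi)$. Accept with probability
$$\frac12+\frac{\mathsf S\,[\![\hat\eta(\mathsf X)\le q]\!]}{2\max|\mathsf S|}.$$
Since $\max|\mathsf S|\le C\sqrt d$, equation (14) shows that the advantage is at least $c/\sqrt d$. With $\mu,s,q$ supplied as advice, a polynomial-size circuit implements this test up to negligible error. This contradicts Assumption G.

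*Step 5: proof of (b).* For all large even $d$, there is a binary parity-check matrix with $d/2$ rows and $d$ columns, with bounded row and column weights, whose code has minimum distance greater than $cd$ [Gallager, 1963]. Let $I_j$ be the support of column $j$, and set $G_j(\xi)=\prod_{i\in I_j}\xi_i$.

Any set of at most $cd$ columns is linearly independent over $\mathbb F_2$. The corresponding outputs of $G$ are therefore independent and uniform.

Let $g$ have degree at most $cd$. Each of its monomials involves at most $cd$ coordinates, so $\mathbb E[\mathsf S\,g(\mathsf X)]=\mathbb E[\mathsf S\,g(\mathsf X^0)]$, which vanishes by (14). By Cauchy–Schwarz and (13),
$$\big(\mathbb E(V(\mathsf X)-g(\mathsf X))^2\big)^{1/2}\ge\mathbb E[\mathsf S\,(V(\mathsf X)-g(\mathsf X))]\ge c_2\sqrt d.\qquad\square$$
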